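# Credible sets and a Bernstein–von Mises theorem for enriched Dirichlet mixtures of normals on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much is known about how fast a nonparametric mixture of normals learns a density, and little about whether its posterior uncertainty can be trusted. We answer this question for an Enriched Dirichlet Process mixture on the $d$-dimensional torus. Bandwidths $\sigma$ are drawn first, with $\sigma^{-d}$ having an exponential tail. The locations that share a bandwidth receive precision $\sigma^{-\gamma}$, where $\gamma\ge 2d$. The true density is bounded away from zero and has unknown Sobolev-type smoothness $\beta>(\gamma-d)/2$. The posterior then contracts in $L_2$ at the exact minimax rate. For self-similar densities its spread has the same order, so credible balls enlarged by a constant factor are honest confidence sets of optimal size. For self-similar densities that are also sufficiently smooth (for instance, $\gamma=3d$ and $\beta>3d/2$), we prove a nonparametric Bernstein–von Mises theorem in a negative Sobolev space. Credible intervals for smooth functionals, such as the entropy, are then efficient and have asymptotically exact coverage.

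**Keywords:** Enriched Dirichlet Process, mixtures of normals, adaptive confidence sets, Bernstein–von Mises theorem, small ball probabilities

## 1 Motivation

A main reason to estimate a density by a Bayesian mixture is that the estimate comes with a measure of uncertainty. The published theory for mixtures of normals says little about that measure. Dirichlet Process (DP) location mixtures contract at the minimax rate up to logarithmic factors (Ghosal and van der Vaart (2007); Shen et al. (2013)). For location–scale mixtures, Canale and De Blasi (2017) obtain polynomially slower bounds. Such results limit the width of the posterior from above, but they leave open whether it is overconfident. To exclude overconfidence one needs matching lower bounds on its spread, or a description of its shape. Rousseau and Szabó (2020), who developed a general theory of coverage, point out that the required upper bounds on prior mass are difficult to obtain for mixtures.

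Wade, Mongelluzzo and Petrone (2011) introduced the Enriched Dirichlet Process (EDP) because one precision parameter gives too little control over prior uncertainty. In their example, the variance of a normal kernel is drawn first, and every value of the variance has its own precision parameter. Our question is whether this freedom can be used to make the *posterior* uncertainty correct.

We show that it can, by letting the precision grow as a power of the inverse bandwidth. Consider the components that share a bandwidth $\sigma$. If their precision is much larger than $\sigma^{-d}$, they add up to a nearly flat density with small fluctuations at resolution $\sigma$. Their total weight sets the amplitude of the fluctuations. Fine detail in a density thus calls for a *small* weight together with a *large* precision. Under a DP, the precision of a conditional is proportional to its expected weight (Wade et al. (2011), Proposition 2). The enrichment removes exactly this constraint.

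We work on the torus, with densities bounded away from zero. For the prior of Definition 1, which depends on neither the sample size nor the smoothness $\beta$, we prove three results when $\beta>(\gamma-d)/2$.

1. The posterior contracts at the rate $n^{-\beta/(2\beta+d)}$, with no logarithmic factor.
2. If the density is self-similar, credible balls enlarged by a constant cover it with probability tending to one, and their radius has the minimax order.
3. If in addition $\gamma(1-d/(2\beta))>2d$, the centered and rescaled posterior converges to a Brownian bridge in a negative Sobolev space.

We know of no published counterpart of the last two results for a nonparametric mixture of normals.

Section 2 fixes notation. Section 3 studies a single bandwidth, and Section 4 passes to the full process and states the main results. Section 5 gives an example. All proofs are in the Appendix.

## 2 Preliminaries: kernels and smoothness classes

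Let $\lambda$ be the uniform distribution on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We identify a density with its measure and write $\|\cdot\|$ for the norm of $L_2(\lambda)$. In terms of Fourier coefficients, put
$$\|g\|_W=\sum_k|\hat g(k)|,\qquad \|g\|_{H^s}^2=\sum_k(1+|k|^2)^s|\hat g(k)|^2 .$$
Let $\mathcal T_K$ be the real trigonometric polynomials with frequencies $|k|\le K$. Let $S_K$ be the projection on $\mathcal T_K$, and put $g_{>K}=g-S_Kg$. For $K\ge1$, we have $\dim\mathcal T_K\asymp K^d$, and $\|g\|_\infty\le\|g\|_W\le CK^{d/2}\|g\|$ on $\mathcal T_K$. For $s>d/2$, the space $H^s$ is a Banach algebra of continuous functions. It contains $1/g$ and $\log g$ whenever it contains $g>0$.

The wrapped normal density $\phi_\sigma$ has coefficients $\exp(-2\pi^2\sigma^2|k|^2)$. Hence, for $0<\sigma\le1$, a finite signed measure $\nu$ and a probability measure $P$,
$$\|(\phi_\sigma*\nu)_{>K}\|\le e^{-4\sigma^2K^2}\|\phi_{\sigma/2}*\nu\|,\qquad \|\phi_\sigma*\nu\|_\infty\le C\sigma^{-d/2}\|\phi_{\sigma/2}*\nu\|,\tag{1}$$
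$$\|\phi_\sigma*P\|_{H^d}\le C\sigma^{-2d},\qquad \|(\phi_\sigma*P)_{>K}\|_{H^d}\le C\sigma^{-2d}e^{-4\sigma^2K^2}.\tag{2}$$
For a trigonometric polynomial $g$, let $\phi_\sigma^{-1}g$ be the polynomial whose convolution with $\phi_\sigma$ is $g$. On $\mathcal T_{1/\sigma}$ this operation increases $\|\cdot\|$ and $\|\cdot\|_W$ by at most the factor $e^{2\pi^2}$.

For $\beta>d/2$ and $R>1$, let $\mathcal C(\beta,R)$ be the set of continuous densities with
$$f\ge 1/R,\qquad \|f_{>K}\|\le RK^{-\beta}\quad\text{for all }K\ge1/2 .$$
Every positive density in $H^\beta$ belongs to such a class. The classical minimax $L_2$ rate over it is
$$\epsilon_n=n^{-\beta/(2\beta+d)}.$$
Summing over dyadic blocks of frequencies gives, for $f\in\mathcal C(\beta,R)$, $K\ge1$ and $0\le s<\beta$,
$$\|f\|_W\le C,\qquad\|f_{>K}\|_W\le CK^{d/2-\beta},\qquad \|f_{>K}\|_{H^s}\le C_sK^{s-\beta}.\tag{3}$$

Confidence balls cannot be both honest and adaptive over a wide range of these classes (Robins and van der Vaart (2006)). The usual remedy is self-similarity; see Giné and Nickl (2010) and Szabó et al. (2015). We use the class
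$$\mathcal S(\beta,R)=\{f\in\mathcal C(\beta,R):\ \|f_{>K}\|\ge R^{-1}K^{-\beta}\text{ for all }K\ge1\}.$$

## 3 Single bandwidth: smoothed Dirichlet Process

Throughout this section, $P\sim DP(M\lambda)$ and $0<\sigma\le1$. The fluctuations of $\phi_\sigma*P$ have size at most of order
$$\rho=(M\sigma^d)^{-1/2}.$$
The next three lemmas show that, for large $M$, they obey the same estimates as a Gaussian field. No power of $\log M$ or $\log(1/\sigma)$ is lost. Constants depend only on $d$ unless indicated.

**Lemma 1.** *Let $M\ge\sigma^{-d}$ and $B\ge1$. Let $q$ be a density with $1/B\le q\le B$ and $\|q-1\|\le B\rho$. For $t\ge1$,*
$$\Pr\big(\|\phi_{\sigma/2}*(P-q)\|\le e^{-t}\rho\big)\ge\exp\big(-C_B\,\sigma^{-d}\,t^{d/2+1}\big).$$

**Lemma 2.** *For $y\ge\sigma^{-d}$,*
$$\Pr\Big(\|\phi_{\sigma/2}*P-1\|>C\sqrt{y/M}\,\big(1+\rho\sqrt y\big)\Big)\le e^{-y}.$$

**Lemma 3.** *If $K\ge1$ and $M\ge CK^d$, then for every $g\in\mathcal T_K$ and $\delta>0$,*
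$$\Pr\big(\|S_KP-g\|\le\delta\sqrt{K^d/M}\big)\le2(C\delta)^{cK^d}.$$

For Lemmas 1 and 3, we cut the torus into cubes and condition on the shape of $P$ inside each cube. The low frequencies of $P$ then become a well conditioned linear function of a finite Dirichlet vector. We never have to place an atom precisely, which would cost a logarithm per atom.

## 4 Enriched Dirichlet mixture

**Definition 1.** *Fix $\gamma\ge2d$ and $\alpha_0>0$. Let $G$ be a non-atomic distribution on $(0,1]$ such that, for some $c,C>0$,*
$$\int e^{c\sigma^{-d}}dG(\sigma)<\infty,\qquad G([t/2,t])\ge e^{-Ct^{-d}}\quad(0<t\le1).\tag{4}$$
*The prior $\Pi$ is the law of $f(x)=\int\phi_\sigma(x-z)\,d\mathbf P(\sigma,z)$, where*
$$\mathbf P\sim EDP(\alpha,\mu),\qquad \alpha=\alpha_0G,\qquad\mu(\cdot,\sigma)=\sigma^{-\gamma}\lambda .$$

Condition (4) holds if $\sigma^{-d}$ is a gamma variable restricted to $[1,\infty)$. By the square-breaking representation (Wade et al. (2011), Proposition 4),
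$$f=\sum_{j\ge1}w_j\,\phi_{\sigma_j}*P_j.\tag{5}$$
Here the $w_j$ are stick-breaking weights with beta$(1,\alpha_0)$ fractions, and the $\sigma_j$ are an independent sample from $G$. Given $\eta=(w_j,\sigma_j)_{j\ge1}$, the $P_j$ are independent $DP(\mu_j\lambda)$ with $\mu_j=\sigma_j^{-\gamma}$. We call the terms of (5) *layers*. We also regard $\Pi$ as the law of $(\eta,P_1,P_2,\dots)$.

Put $\kappa=(\gamma-d)/2$, so that $\kappa\ge d/2$. Fix $\kappa<\beta_1\le\beta_2$ and $R>1$. From now on, constants may depend on $\beta_1,\beta_2,R$ and the prior.

### 4.1 Properties

The first property is a lower bound on prior mass of exactly the required order.

**Proposition 1.** *For large $n$, all $\beta\in[\beta_1,\beta_2]$ and all $f_0\in\mathcal C(\beta,R)$,*
$$\Pi\big(\|f-f_0\|\le C\epsilon_n,\ \|f-f_0\|_\infty\le1/(2R)\big)\ge e^{-Cn\epsilon_n^2}.$$

The proof assigns one layer to each dyadic block of frequencies. Coarse layers must be very accurate, but they have few degrees of freedom, so the total cost is comparable to that of the finest layer.

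The second property is an upper bound that holds at every center. It says that densities with detail beyond frequency $\Lambda$ are spread out in about $\Lambda^d$ directions.

**Proposition 2.** *Fix $A>0$. Consider the assertion that, for all sufficiently large $\Lambda$ and all $r\ge\Lambda^{-A}$,*
$$\sup_{g\in L_2}\Pi\big(\|f-g\|\le Dr,\ \|f_{>\Lambda}\|>r\big)\le e^{-b\Lambda^d}.\tag{6}$$

*(i) For every $D>0$, it holds for some $b>0$.*

*(ii) For every $b>0$, it holds for some $D>0$.*

Part (i) removes the logarithm from the entropy bound. Part (ii) prevents the posterior from being too narrow.

### 4.2 Posterior

Let $X_1,\dots,X_n$ be i.i.d. with density $f_0$, with probability $\mathrm P_0$ and expectation $\mathrm E_0$. Write $\Pi_n$ for the posterior and $\bar f_n$ for the posterior mean.

**Theorem 2.** *There is $C_*\ge1$ such that, uniformly over $\beta\in[\beta_1,\beta_2]$ and $f_0\in\mathcal C(\beta,R)$,*
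$$\mathrm E_0\Pi_n(\|f-f_0\|>C_*\epsilon_n)\to0,\qquad \mathrm P_0(\|\bar f_n-f_0\|>2C_*\epsilon_n)\to0 .$$
*The posterior is also consistent in the supremum norm.*

With $\gamma=2d$, this covers every $\beta>d/2$.

### 4.3 Credible balls

Fix a level $\ell\in(0,1)$. Let $r_n$ be the smallest radius for which $\Pi_n(\|f-\bar f_n\|\le r_n)\ge\ell$.

**Theorem 3.** *There are $D,L>0$ such that, uniformly over $\beta\in[\beta_1,\beta_2]$ and $f_0\in\mathcal S(\beta,R)$,*
$$\sup_{g\in L_2}\Pi_n(\|f-g\|\le D\epsilon_n)\to0\quad\text{in probability},$$
*and*
$$\mathrm P_0\big(\|f_0-\bar f_n\|\le Lr_n,\ \ D\epsilon_n\le r_n\le3C_*\epsilon_n\big)\to1 .$$

So the posterior finds the correct order of its own error without knowing $\beta$.

### 4.4 Bernstein–von Mises theorem

In a weaker norm we can identify the limit of the posterior, and no enlargement is needed. Let $\mathbb P_n$ be the empirical measure. Let $\mathbb G$ be the $f_0$-Brownian bridge, the centered Gaussian process with $\operatorname{Var}\mathbb G(\psi)=\operatorname{Var}_0\psi(X_1)$. Both are random elements of $H^{-s}$ when $s>d/2$.

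**Theorem 4.** *Let $f_0\in\mathcal S(\beta,R)$, where*
$$\beta>\kappa,\qquad \gamma\Big(1-\frac d{2\beta}\Big)>2d.\tag{7}$$
*Let $s>\beta d/(2\beta-d)$. Then the bounded Lipschitz distance on $H^{-s}$ between the posterior law of $\sqrt n\,(f-\mathbb P_n)$ and the law of $\mathbb G$ tends to zero in probability.*

Condition (7) implies $\beta>d$. Indeed, $\beta\le d$ would force $\gamma>4d$, and then $\kappa>d$. Hence $s=d$ is always allowed. For $\gamma=3d$, condition (7) reads $\beta>3d/2$.

**Corollary 1.** *In the setting of Theorem 4, let $\Psi$ be a measurable functional such that, for densities $f$ in a supremum norm neighborhood of $f_0$,*
$$\Psi(f)=\Psi(f_0)+\int\psi\,(f-f_0)+O(\|f-f_0\|^2).$$
*Suppose that $\psi\in H^s$, $\int\psi f_0=0$ and $\psi\ne0$. Then the posterior law of $\sqrt n\,(\Psi(f)-\Psi(f_0)-\mathbb P_n\psi)$ converges weakly, in probability, to $N(0,\int\psi^2f_0)$. The equal-tailed credible interval of level $\ell$ has coverage tending to $\ell$.*

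To prove Theorem 4, we need to move $f$ in the direction $\psi f_0/\sqrt n$ while leaving the prior almost unchanged. Tilting a mixing measure does not usually produce a prescribed change in the density. It does so, to high accuracy, in layers of very large precision, because these are nearly uniform. Self-similarity forces the posterior to give such layers enough weight, and we share the tilt among them.

### 4.5 Comparison with different approaches

The closest priors are the hybrid location–scale mixtures of Naulet and Rousseau (2017), in which components also share bandwidths. Those authors use approximations on several scales to bound rates in regression. Berenfeld et al. (2024) use hybrid mixtures for densities near a manifold. Both papers give upper bounds on contraction rates, with logarithmic factors.

Exact adaptive rates are known for series priors (Hoffmann et al. (2015); Gao and Zhou (2016)). The layers in (5) play a role like that of the blocks of Gao and Zhou. Their prior penalizes large amplitudes in fine blocks by design. Here the weights are independent of the bandwidths, and Proposition 2 takes the place of that penalty.

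Szabó et al. (2015) obtain coverage after constant enlargement in a Gaussian sequence model. Rousseau and Szabó (2020) treat sieve priors, including some for densities, with an enlargement of order $\sqrt{\log n}$. They suggest block priors as a way to reduce it.

The Brownian bridge limit for the DP itself is due to Lo (1983). Theorem 4 uses the formulation of Castillo and Nickl (2013, 2014). Adaptive versions are known in white noise (Ray (2017)) and for spike and slab Pólya trees (Castillo and Mismer (2021)). Our proof follows the Laplace transform strategy of Castillo and Rousseau (2015). The new step is the change of variables for a mixture.

## 5 Example

Suppose each observation is a pair of angles, so that $d=2$. Give the variance $\sigma^2$ an inverse gamma base measure restricted to $(0,1]$, and take $\gamma=6$.

The latent parameters follow the enriched urn scheme. Suppose an observation receives a bandwidth $\sigma$ that has been used $m$ times. It then gets a new uniform location with probability $1/(1+m\sigma^6)$, and otherwise copies one of the $m$ earlier locations. Broad components are therefore reused, while narrow ones share their variance but seldom their location.

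Theorem 2 applies for every $\beta>2$. For self-similar densities, Theorem 3 applies for $\beta>2$ and Theorem 4 for $\beta>3$. One such density is
$$f_0(x)=1+c\sum_{k\neq0}|k|^{-\beta-1}\cos(2\pi k\cdot x),$$
with $c>0$ small.

The entropy $\Psi(f)=-\int f\log f$ satisfies the expansion in Corollary 1 with $\psi=-\log f_0-\Psi(f_0)\in H^2$. For $\beta>3$, its posterior is therefore asymptotically normal with the efficient variance $n^{-1}\operatorname{Var}_0\log f_0(X_1)$. Its posterior quantiles give asymptotically exact confidence intervals. The corollary also applies to $\int f^2$ and to trigonometric moments.

## 6 Final remarks

The precision function of the EDP was introduced as a modeling device. We have shown that a simple choice of it, which keeps the urn scheme and the conjugacy of the mixing measure, gives a normal mixture valid frequentist uncertainty for smooth self-similar densities.

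The results have limits. We work on the torus, with densities bounded below and smoothness above $\kappa$, so Theorem 2 does not contain the known rates on $\mathbb R^d$. The constant $L$ depends on $\beta_1,\beta_2$ and $R$, and we have not made it explicit. We do not claim that condition (7) is sharp, and Corollary 1 does not cover indicator functions. Finally, we prove no negative result about ordinary DP mixtures.

## Appendix

We begin with a deterministic estimate, of a kind familiar from irregular sampling (Gröchenig (1992)). Divide $\mathbb T^d$ into $N=m^d$ cubes $Q$ of side $1/m$, and let $P_Q$ be any probability measure on $Q$. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. Let $\Phi_K$ have Fourier coefficients $\chi(k/K)$. Define
$$Uv=\sum_Q\Big(\int_Qv\Big)P_Q,\qquad Vv=\Phi_K*(Uv-v).$$
Note that $S_KUv=S_K(v+Vv)$.

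**Lemma 4.** *If $1\le K\le m$, then $V$ has norm at most $C_0K/m$ on both $L_2$ and $L_\infty$, where $C_0\ge1$ depends only on $d$. If $1/m\le\sigma\le1$, then $\|\phi_\sigma*Uv\|\le C\|v\|$.*

**Proof.** We have $|Vv|\le\omega*|v|$, where
$$\omega(x)=\sup_{|z|\le\sqrt d/m}|\Phi_K(x+z)-\Phi_K(x)|.$$
The function $\Phi_K$ is the periodization of $K^d\check\chi(K\cdot)$, and $\check\chi$ is a Schwartz function. The mean value theorem gives $\int\omega\le CK/m$, and Young's inequality gives the first claim. The same argument for the normal kernel gives $\|\phi_\sigma*(Uv-v)\|\le C\|v\|/(\sigma m)$. □

If $P\sim DP(M\lambda)$, we write $P=\sum_Qp_QP_Q$. The $P_Q$ are independent $DP(M\lambda|_Q)$. The vector $(p_Q)$ is independent of them and is Dirichlet with all parameters equal to $a=M/N$.

**Proof of Lemma 1.** Constants here depend on $B$ and $d$. Let $K=K_*\sqrt t/\sigma$, where $K_*\ge4$ is fixed below, and let $m=\lceil4B^2C_0K\rceil$. Then $V$ has norm at most $1/(4B^2)$ on $L_2$ and $L_\infty$.

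Put $v=(I+V)^{-1}q$. The Neumann series gives $\|v-q\|_\infty\le1/(2B)$ and $\|v-q\|\le2\|Vq\|$. Thus
$$1/(2B)\le v\le2B,\qquad S_KUv=S_Kq,\qquad\int v=1 .$$

For $k\ne0$, the $k$-th Fourier coefficient of $U1=N^{-1}\sum_QP_Q$ has mean zero and variance at most $1/(N(1+a))\le1/M$. By Markov's inequality, with probability at least $1/2$,
$$\|V1\|+\|\phi_{\sigma/4}*U1-1\|\le C\sqrt{K^d/M}.$$
Fix such $(P_Q)$. Then
$$\|v-1\|\le3\|q-1\|+2\|V1\|\le C\sqrt{K^d/M}.$$
Lemma 4 now gives $\|\phi_{\sigma/4}*(Uv-q)\|\le C\sqrt{K^d/M}$. None of these constants depends on $K_*$. Since $Uv-q$ has no frequencies with $|k|\le K$, (1) yields
$$\|\phi_{\sigma/2}*(Uv-q)\|\le Ce^{-K_*^2t}(K_*\sqrt t)^{d/2}\rho\le e^{-t}\rho/2,$$
once $K_*$ is large enough.

Let $v_Q=N\int_Qv$. The measure $P-Uv$ is the image under $U$ of the step function with values $Np_Q-v_Q$. By Lemma 4, it is enough that all these values be at most a small multiple of $e^{-t}\rho$ in modulus.

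Write $p_Q=\xi_Q/\sum_{Q'}\xi_{Q'}$, with $\xi_Q$ independent gamma variables of shape and rate $a$. The $v_Q$ are bounded and average to one, and $\rho\le1$. So it is enough that
$$|\xi_Q-v_Q|\le\tau:=ce^{-t}\rho\quad\text{for all }Q,$$
with $c$ small. On $[1/(4B),3B]$ the density of $\xi_Q$ is
$$\frac{a^ae^{-a}}{\Gamma(a)}\,x^{-1}e^{-a(x-1-\log x)}\ge c\min(a,\sqrt a)\,e^{-Ca(x-1)^2}.$$
We have $N\asymp\sigma^{-d}t^{d/2}$, so $\rho\sqrt a\asymp t^{-d/4}$ and $a\ge ct^{-d/2}$. Therefore
$$\tau\min(a,\sqrt a)\ge e^{-Ct},\qquad a\tau^2\le C,\qquad a\sum_Q(v_Q-1)^2\le M\|v-1\|^2\le CN .$$
Multiplying over the cubes gives probability at least $e^{-CNt}$. □

**Proof of Lemma 2.** Let $u\in\mathcal T_K$ satisfy $\int u=0$ and $\|u\|=1$. Put $B=\|u\|_\infty$, so that $1\le B\le CK^{d/2}$. Represent $P$ as a normalized gamma process $\Gamma$.

For $0<t\le B$, let $\theta=\min(t,1/B)/4$. Then $|\theta(u-t)|\le1/2$ and $\theta(1+t^2)\le t/2$. Hence
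$$\begin{aligned}\Pr(Pu>t)&\le \mathrm E\,e^{\theta\int(u-t)d\Gamma}=\exp\Big(-M\int\log(1-\theta(u-t))\Big)\\&\le e^{M(-\theta t+\theta^2(1+t^2))}\le e^{-M\min(t^2,\,t/B)/8}.\end{aligned}$$
For $t>B$ the probability is zero. The set of such $u$ has a $1/2$-net of size $e^{CK^d}$. So, for $K\ge1$ and $y'\ge K^d$,
$$\Pr\Big(\|S_KP-1\|>C\big(\sqrt{y'/M}+K^{d/2}y'/M\big)\Big)\le e^{-y'}.$$
Apply this with $K_i=2^{i+1}/\sigma$ and $y_i'=2^{(i+1)d}y$, for $i\ge0$. The failure probabilities sum to at most $e^{-y}$. The result follows from
$$\|\phi_{\sigma/2}*P-1\|\le\|S_{K_0}P-1\|+\sum_{i\ge1}e^{-4^i}\|S_{K_i}P-1\|.\qquad\square$$

**Proof of Lemma 3.** We use Theorem 1.1 of Rudelson and Vershynin (2015): if a random vector has independent coordinates with densities bounded by $B$, then its orthogonal projection on any $k$-dimensional subspace has a density bounded by $(CB)^k$.

Take $m=\lceil2C_0K\rceil$. The hypothesis on $M$ ensures that $a\ge1$. Condition on $(P_Q)$, and define $F:\mathbb R^N\to\mathcal T_K$ by
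$$F\xi=N^{-1/2}S_K\sum_Q\xi_QP_Q .$$
For $v\in\mathcal T_K$, Lemma 4 gives $\|S_KUv-v\|\le\|v\|/2$. Also $S_KUv=F\xi$ for $\xi_Q=N^{1/2}\int_Qv$, and $|\xi|\le\|v\|$. Thus $F$ has a right inverse of norm at most 2.

The same holds for $F'$, the composition of $F$ with the projection on a hyperplane of $\mathcal T_K$ orthogonal to $g$. Consequently $\|F'\xi\|\ge|\xi'|/2$, where $\xi'$ is the projection of $\xi$ on $(\ker F')^\perp$. This subspace has dimension $k=\dim\mathcal T_K-1\asymp K^d$.

Now write $p_Q=\Gamma_Q/\Gamma_+$, where the $\Gamma_Q$ are independent gamma$(a,1)$ variables with sum $\Gamma_+$. The variables $\xi_Q=\Gamma_Q/\sqrt a$ have densities bounded by an absolute constant, and $F\xi=\Gamma_+S_KP/\sqrt M$. The event $\Gamma_+\le2M$ is independent of $P$ and has probability at least $1/2$. Together with the event in the lemma, it implies $|\xi'|\le4\delta K^{d/2}$. A ball of this radius in $\mathbb R^k$ has volume at most $(C\delta)^k$, and the density bound finishes the proof. □

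The next lemma controls the weights and bandwidths.

**Lemma 5.** *There is $C_1\ge1$ with the following property. Fix $A'>0$, put $J=\lceil y\rceil$, and let $\mathcal E(y)$ be the event*
$$\sum_{j\le J}\sigma_j^{-d}\le C_1y,\qquad\sum_{j>J}w_j\sigma_j^{-2d}\le y^{-A'}.$$
*Then $\Pi(\mathcal E(y)^c)\le3e^{-y}$ for large $y$.*

**Proof.** By (4) and Chernoff's bound, the first inequality fails with probability at most $e^{-y}$.

Let $w_+=\sum_{j>J}w_j$. The variable $-\log w_+$ is gamma$(J,\alpha_0)$, so
$$\Pi(w_+>y^{-A'-3})\le\big(\alpha_0(A'+3)\log y\big)^J/J!\le e^{-y}.$$
By Jensen's inequality and (4), the $y$-th moment of $\sum_{j>J}(w_j/w_+)\sigma_j^{-2d}$ is at most $(Cy^2)^y$. So this sum exceeds $y^3$ with probability at most $e^{-y}$. □

In the rest of the Appendix,
$$\Lambda_n=n^{1/(2\beta+d)},\qquad T=\Lambda_n^d=n\epsilon_n^2,\qquad\bar\Lambda=\Lambda_n\log n .$$

**Proof of Proposition 1.** Let $\Delta_l=S_{2^l}f_0-S_{2^{l-1}}f_0$. For $\sigma\le2^{-l}$,
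$$\|\phi_\sigma^{-1}\Delta_l\|\le C2^{-l\beta},\qquad\|\phi_\sigma^{-1}\Delta_l\|_\infty\le C2^{-l(\beta-d/2)}\le\omega_l/2,$$
where $\omega_l=C'2^{-l(\beta-\kappa)}$ and $C'$ is large. Using (3), fix $l_0$ such that
$$\sum_{l>l_0}2\omega_l\le1/(8R),\qquad S_{2^{l_0}}f_0\ge3/(4R).$$
Then fix $\sigma_*\le2^{-l_0}$ such that $\phi_\sigma^{-1}S_{2^{l_0}}f_0\ge1/(2R)$ for $\sigma\le\sigma_*$. These choices are uniform in $\beta$ and $f_0$. Let $l_1=\lfloor\log_2\Lambda_n\rfloor$.

Give the first layers of (5) the labels $l_0+1,\dots,l_1,l_0$, in that order. Require that:

- $\sigma_l\in[2^{-l-1},2^{-l}]$ and $w_l\in[\omega_l,2\omega_l]$ for $l_0<l\le l_1$;
- $\sigma_{l_0}\in[\sigma_*/2,\sigma_*]$;
- the unlabeled layers have total weight at most $1/n$.

Each requirement on a weight $w_l$ has conditional probability at least $c\omega_l$. The last requirement has conditional probability at least $n^{-\alpha_0}$. By (4), all of them hold with probability at least $\exp(-C\log^2n-C2^{l_1d})\ge e^{-CT}$.

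On this event, define the densities
$$q_l=1+\frac{\phi_{\sigma_l}^{-1}\Delta_l}{w_l}\quad(l>l_0),\qquad q_{l_0}=1+\frac{\phi_{\sigma_{l_0}}^{-1}S_{2^{l_0}}f_0-1}{w_{l_0}}.$$
They satisfy $1/(4R)\le q_l\le C$ and $\|q_l-1\|\le C\sigma_l^\kappa$. Moreover,
$$f-S_{2^{l_1}}f_0=\sum_{l=l_0}^{l_1}w_l\,\phi_{\sigma_l}*(P_l-q_l)+\sum_{j\text{ unlabeled}}w_j(\phi_{\sigma_j}*P_j-1).$$

Apply Lemma 1 to layer $l$, with $\rho=\sigma_l^\kappa$ and $t_l=1+(\beta+1)(l_1-l)$. The resulting events are conditionally independent. They hold together with probability at least
$$\exp\Big(-C\sum_l2^{ld}t_l^{d/2+1}\Big)\ge e^{-CT}.$$
The sum over labeled layers then has $L_2$ norm at most $C\sum_l2^{-l\beta}e^{-t_l}\le C\epsilon_n$. By (1), its supremum norm is at most $C\Lambda_n^{d/2}\epsilon_n=o(1)$.

By (2) and Markov's inequality, the sum over unlabeled layers has supremum norm at most $C/n$ with conditional probability at least $1/2$. Finally, $f_0-S_{2^{l_1}}f_0$ is $O(\epsilon_n)$ in $L_2$ and $o(1)$ uniformly. □

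**Proof of Proposition 2.** Let $y=2b\Lambda^d$. Choose $A'$ in Lemma 5 so that, on $\mathcal E(y)$ and for large $\Lambda$, the layers $j>J$ have total $L_2$ norm at most $r/2$. This is possible by (2).

Condition on $\eta\in\mathcal E(y)$ and put $x_j=\sigma_j\Lambda$. Then
$$\sum_{j\le J}x_j^{-d}\le2C_1b,\qquad x_j\ge x_0:=(2C_1b)^{-1/d}\quad(j\le J).$$
In the rest of this proof, the constants $c,C,C_2$ do not depend on $b$ or $D$.

Apply Lemma 2 at level $C_1y$, together with (1) and the inequality $\mu_j\ge\sigma_j^{-2d}$. Outside an event of conditional probability at most $Je^{-y}$, every $j\le J$ satisfies
$$\begin{aligned}\|(\phi_{\sigma_j}*P_j)_{>\Lambda}\|&\le Ce^{-4x_j^2}\sqrt{b\Lambda^d/\mu_j}\,\Big(1+\sqrt{bx_j^d}\Big)\\&\le C(1+b)\,x_j^{-d}e^{-2x_j^2}\sqrt{\Lambda^d/\mu_j}.\end{aligned}$$
Summing over the layers,
$$\|f_{>\Lambda}\|\le\frac r2+C_2(1+b)^2\max_{j\le J}w_je^{-2x_j^2}\sqrt{\Lambda^d/\mu_j}.$$
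The last term depends only on $\eta$. If it is at most $r/2$, the event in (6) has conditional probability at most $Je^{-y}$.

Otherwise, let $j$ attain the maximum. Since $r\ge\Lambda^{-A}$, we have $x_j^2=O(\log\Lambda)$. Hence $\mu_j\ge(\Lambda/x_j)^{2d}$ exceeds any fixed multiple of $\Lambda^d$ when $\Lambda$ is large.

Let $K=\Lambda/5$, so that $\hat\phi_{\sigma_j}(k)\ge e^{-x_j^2}$ for $|k|\le K$. Condition also on all $P_i$ with $i\ne j$. The inequality $\|f-g\|\le Dr$ then implies, for a fixed $g'\in\mathcal T_K$,
$$\|S_KP_j-g'\|\le\frac{Dr\,e^{x_j^2}}{w_j}\le CD(1+b)^2e^{-x_0^2}\sqrt{K^d/\mu_j}.$$
By Lemma 3, this has probability at most
$$2\big(CD(1+b)^2e^{-x_0^2}\big)^{c\Lambda^d}.$$
For fixed $D$, this is at most $2e^{-y}$ when $b$ is small, because $x_0\to\infty$ as $b\to0$. For fixed $b$, it is at most $2e^{-y}$ when $D$ is small. In both cases, the probability in (6) is at most $(J+5)e^{-y}\le e^{-b\Lambda^d}$ for large $\Lambda$. □

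**Proof of Theorem 2.** We use the prior mass and testing method of Ghosal et al. (2000). Let $\mathcal L_n(f)=\prod_i(f/f_0)(X_i)$.

On the set in Proposition 1, the first two moments of $\log(f_0/f)(X_1)$ are $O(\epsilon_n^2)$. Jensen's and Chebyshev's inequalities (their Lemma 8.1) show that, for some $C_3$, the event
$$\Omega_n=\Big\{\int\mathcal L_n\,d\Pi\ge e^{-C_3T}\Big\}$$
has probability $1-O(1/T)$.

Call sets $B_n$ *negligible* if $\mathrm E_0[\Pi_n(B_n)1_{\Omega_n}]=O(e^{-T/2})$. By Fubini's theorem, this expectation is at most $e^{C_3T}\Pi(B_n)$.

Let $d_H(f,g)=\|\sqrt f-\sqrt g\|$. There is a test of $f_0$ against $\{f:d_H(f,f_1)<d_H(f_0,f_1)/2\}$ with both errors at most $e^{-nd_H^2(f_0,f_1)/8}$ (Ghosal and van der Vaart (2017), Appendix D). Suppose $B_n\subset\{d_H(f,f_0)>u\}$ is a union of $\mathcal N$ sets of Hellinger diameter at most $u/2$. Combining the tests gives
$$\mathrm E_0[\Pi_n(B_n)1_{\Omega_n}]\le(\mathcal N+e^{C_3T})\,e^{-nu^2/8}.\tag{8}$$

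*Step 1: uniform consistency.* Let $\mathcal E_n=\mathcal E(y)$ with $y=2(C_3+1)T$, and take $A'$ so large that $y^{-A'}\le n^{-2}$. The complement of $\mathcal E_n$ is negligible. On $\mathcal E_n$ we have $\sigma_j\bar\Lambda\ge c\log n$ for $j\le J$. So (2) gives, whatever the $P_j$ are,
$$\|f_{>\bar\Lambda}\|_{H^d}\le Cn^{-2}.\tag{9}$$

Since $|\hat f(k)|\le1$, the densities satisfying (9) can be split into $\exp(C\bar\Lambda^d\log n)$ sets of $L_2$ diameter at most $1/n$. These sets have Hellinger diameter at most $n^{-1/2}$. By (8), the set $\{d_H(f,f_0)>\epsilon_n\log^{d+1}n\}$ is negligible.

For the remaining $f$ in $\mathcal E_n$, put $z=\|f-f_0\|_\infty$. By (3) and (9),
$$z\le C\bar\Lambda^{d/2}\|f-f_0\|+o(1)\le C\bar\Lambda^{d/2}\epsilon_n(\log n)^{d+1}\sqrt{1+z}+o(1).$$
As $\beta_1>d/2$, this forces $z=o(1)$. We may therefore restrict attention to densities with $z\le1/(2R)$. Among these, $d_H$ and the $L_2$ distance agree up to a factor $C_4\ge1$.

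*Step 2: the exact rate.* Let $\delta=1/(8C_4^2)$. Take $b$ from Proposition 2(i), with $D=2/\delta$ and $A=\beta_2+1$. Define $\Lambda$ by $b\Lambda^d=(C_3+1)T$. For each $r=2^iC_*\epsilon_n\le1$, $i\ge0$, consider the shell $r<\|f-f_0\|\le2r$.

The part of the shell with $\|f_{>\Lambda}\|>\delta r$ has prior mass at most $e^{-(C_3+1)T}$.

On the other part, $S_\Lambda f$ lies in a ball of radius $2r$ in $\mathcal T_\Lambda$. This part can therefore be split into $(1+4/\delta)^{\dim\mathcal T_\Lambda}\le e^{CT}$ sets of $L_2$ diameter at most $4\delta r$. The constant $C$ does not depend on $C_*$. So (8) applies with $u=r/C_4$, and its right side is at most $e^{-T}$ if $C_*$ is large.

There are $O(\log n)$ shells. Hence $\{\|f-f_0\|>C_*\epsilon_n\}$ is negligible.

*Step 3: the posterior mean.* On $\mathcal E_n$ we have $\|f-f_0\|\le n$. Thus
$$\|\bar f_n-f_0\|\le C_*\epsilon_n+n\,\Pi_n(\|f-f_0\|>C_*\epsilon_n)+\int_{\mathcal E_n^c}\|f-f_0\|\,d\Pi_n .$$
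By (2) and (4), $\int\|f\|^2d\Pi<\infty$. By the Cauchy–Schwarz inequality, the expectation of the last term on $\Omega_n$ is at most $Ce^{C_3T}\Pi(\mathcal E_n^c)^{1/2}\le Ce^{-T}$. So the last two terms are $o_P(\epsilon_n)$. □

**Proof of Theorem 3.** Let $B_n=\{\|f-f_0\|\le C_*\epsilon_n\}$. For $f\in B_n$,
$$\mathrm E_0\mathcal L_n(f)^2=\Big(1+\int\frac{(f-f_0)^2}{f_0}\Big)^n\le e^{RC_*^2T}.$$
So, with probability tending to one, $\Omega_n$ holds and $\int_{B_n}\mathcal L_n^2\,d\Pi\le e^{(RC_*^2+1)T}$. The Cauchy–Schwarz inequality then gives
$$\Pi_n(B)\le e^{C_5T}\,\Pi(B)^{1/2}\quad\text{simultaneously for all measurable }B\subset B_n.\tag{10}$$

Let $\Lambda=(3RC_*)^{-1/\beta}\Lambda_n$, so that $\Lambda^d\ge cT$. By self-similarity, every $f\in B_n$ has
$$\|f_{>\Lambda}\|\ge3C_*\epsilon_n-C_*\epsilon_n>\epsilon_n .$$
Choose $b$ with $b\Lambda^d\ge2(C_5+1)T$. Take $D$ from Proposition 2(ii), with $A=\beta_2+1$ and $r=\epsilon_n$. By (10),
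$$\sup_g\Pi_n(\|f-g\|\le D\epsilon_n)\le e^{-T}+\Pi_n(B_n^c).$$
This proves the first claim, and gives $r_n\ge D\epsilon_n$ with probability tending to one. Theorem 2 gives the rest, with $L=2C_*/D$. □

**Proof of Theorem 4.** Take $\beta_1=\beta_2=\beta$, and recall that $\beta>d$. Choose $\theta<1-d/(2\beta)$ such that $\gamma\theta>2d$ and $2\theta\min(s,\beta)>d$. Define
$$K=\Lambda_n^\theta,\qquad K_1=\frac K{2\log n},\qquad y_*=T\log n,$$
$$v_*=\frac{K^{-2\beta}}{9R^2y_*},\qquad\delta=\sqrt{y_*/(2K_1)^\gamma}.$$
By the choice of $\theta$, for some $c>0$,
$$\delta\sqrt T+\frac{y_*}{nv_*}+K_1^{-\min(s,\beta)}\sqrt T=O(n^{-c}).\tag{11}$$

With $\mathcal E_n$ and $J$ as in the proof of Theorem 2, let
$$\mathcal J=\{j\le J:\sigma_j\le1/(2K_1)\},\qquad\delta_j=\|\phi_{\sigma_j/2}*P_j-1\|,$$
$$v=\sum_{j\in\mathcal J}w_j^2/\mu_j,\qquad Y=\sum_{j\in\mathcal J}\mu_j\delta_j^2 .$$
For $i=1,2$, define
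$$\mathcal A_i=\big\{\eta\in\mathcal E_n,\ \ v\ge v_*,\ \ \|f-f_0\|\le iC_*\epsilon_n,\ \ \sqrt Y\le i\sqrt{y_*}\big\}.$$

*Step 1: $\Pi_n(\mathcal A_1)\to1$ in probability.* Fix $\eta\in\mathcal E_n$ and $j\in\mathcal J$. For $\sigma_j^{-d}\le y\le y_*$ we have $y/(\mu_j\sigma_j^d)\le C\delta^2T\le1$. Lemma 2 then gives $\Pi(\mu_j\delta_j^2>Cy\mid\eta)\le e^{-y}$.

So $\min(\mu_j\delta_j^2,y_*)$ is stochastically dominated by $C(\sigma_j^{-d}+E_j)$, with $E_j$ standard exponential. If $Y>y_*$, these truncated variables sum to at least $y_*$. By independence and Chernoff's bound,
$$\Pi(Y>y_*\mid\eta)\le e^{CT-cy_*}.$$
Hence $\{Y>y_*\}$ is negligible.

Now suppose that $\eta\in\mathcal E_n$, $Y\le y_*$ and $\|f-f_0\|\le C_*\epsilon_n$. For $j\le J$ outside $\mathcal J$, we have $\sigma_jK>\log n$. Self-similarity, (2) and the Cauchy–Schwarz inequality give
$$\frac{K^{-\beta}}{2R}\le\|f_{>K}\|\le\sum_{j\in\mathcal J}w_j\delta_j+Cn^{-2}\le\sqrt{vy_*}+Cn^{-2}.$$
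So $v\ge v_*$ for large $n$, and the claim follows from Theorem 2.

*Step 2: a change of variables.* Fix $B>0$. Let $\psi\in\mathcal T_{K_1}$ satisfy $\int\psi f_0=0$ and $\|\psi\|_W\le B$. All estimates in Steps 2–4 are uniform over such $\psi$ and over $\mathcal A_2$.

Put $h=\psi\,S_{K_1}f_0$, which lies in $\mathcal T_{2K_1}$ and has integral zero. For $j\in\mathcal J$, let
$$g_j=\phi_{\sigma_j}^{-1}h,\qquad a_j=\frac{w_j}{\sqrt n\,v\mu_j}.$$
Then $\|g_j\|_W\le C$, $\int g_j=0$, and
$$\sum_{j\in\mathcal J}w_ja_j=\frac1{\sqrt n},\qquad\sum_{j\in\mathcal J}\mu_ja_j^2=\frac1{nv}.\tag{12}$$
On $\mathcal A_2$ we have $a_j\le\delta$ and $\delta_j\le2\delta$ for large $n$. Parseval's identity also gives $|P_jg_j|\le C\delta_j$.

When $\eta\in\mathcal E_n$ and $v\ge v_*$, let $\tau_\psi$ replace each $P_j$, $j\in\mathcal J$, by
$$e^{a_jg_j}P_j\big/P_j(e^{a_jg_j}).$$
For other $\eta$, let $\tau_\psi$ be the identity. This map leaves $\eta$ fixed, and its inverse is $\tau_{-\psi}$.

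We use the quasi-invariance of the DP (see Tsilevich et al. (2001)). If $P\sim DP(M\lambda)$ and $u$ is continuous, then for measurable $F\ge0$,
$$\mathrm E\,F(P)=\mathrm E\Big[F\Big(\frac{e^uP}{Pe^u}\Big)\,e^{M\int u}\,(Pe^u)^{-M}\Big].$$
For step functions $u$ this is a change of variables in the Dirichlet density. The general case follows by uniform approximation, first for bounded continuous $F$.

Write $f_\psi$ for the density after applying $\tau_\psi$. Using the identity in each layer gives
$$\Pi_n(\tau_\psi\mathcal A_2)=\int_{\mathcal A_2}\frac{\mathcal L_n(f_\psi)}{\mathcal L_n(f)}\,\mathcal R\,d\Pi_n,\qquad\mathcal R=\prod_{j\in\mathcal J}(P_je^{a_jg_j})^{-\mu_j}.\tag{13}$$
By (11), (12) and the Cauchy–Schwarz inequality,
$$|\log\mathcal R|\le C\sum_{j\in\mathcal J}\mu_j(a_j\delta_j+a_j^2)\le C\sqrt{\frac Y{nv}}+\frac C{nv}=o(1).\tag{14}$$

*Step 3: the effect on the density.* The change in $P_j$ is $u_jP_j$, where
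$$u_j=a_jg_j-a_jP_jg_j+O(a_j^2)=a_jg_j+O(a_j\delta)$$
uniformly on the torus. Since $P_j$ is positive,
$$\|\phi_{\sigma_j/2}*(u_jP_j)\|\le Ca_j\|\phi_{\sigma_j/2}*P_j\|\le Ca_j .$$
By (12), the map therefore moves $f$ by $O(n^{-1/2})$ in $L_2$, and moves $\sqrt Y$ by $o(1)$. Hence $\tau_{-\psi}\mathcal A_1\subset\mathcal A_2$ for large $n$, which gives
$$\Pi_n(\mathcal A_1)\le\Pi_n(\tau_\psi\mathcal A_2)\le1.\tag{15}$$

For $|l|\le1/\sigma$ we have $\hat\phi_\sigma(k)\le C\hat\phi_{\sigma/2}(k-l)$. Expanding $g_j$ in its Fourier series,
$$\|\phi_{\sigma_j}*(g_j(P_j-\lambda))\|\le C\|g_j\|_W\,\delta_j .$$
Consequently $\|\phi_{\sigma_j}*(u_jP_j)-a_jh\|\le Ca_j\delta$. Summing with weights $w_j$ and using (12),
$$\|\sqrt n\,(f_\psi-f)-h\|\le C\delta .$$

By (11) and $\beta>d$, we can choose $s_0\in(d/2,d]$ with $2s_0<\beta$ and $\bar\Lambda^{s_0}\delta\to0$. Write
$$\sqrt n\,(f_\psi-f)=\psi f_0+e .$$
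Both $f$ and $f_\psi$ satisfy (9). Also $\psi f_0-h=\psi\cdot(f_0)_{>K_1}$ and $\|\psi\|_{H^{s_0}}\le CK_1^{s_0}$. With (3) and (11), we obtain
$$\|e\|\le C(\delta+K_1^{-\beta})=o(T^{-1/2}),$$
$$\|e\|_{H^{s_0}}\le C\big(\bar\Lambda^{s_0}\delta+n^{-3/2}+K_1^{2s_0-\beta}\big)=o(1).$$

*Step 4: the likelihood.* Put $p=(f-f_0)/f_0$ and $q=(f_\psi-f)/f_0$, so that $\sqrt n\,q=\psi+e/f_0$. Then
$$\log\frac{f_\psi}f=q\int_0^1(1+p+xq)^{-1}dx .$$
By (3) and (9), both $p$ and $q$ are $O(\bar\Lambda^{s_0}\epsilon_n)$ in $H^{s_0}$. Also $\sqrt n\,q$ is $O(\bar\Lambda^{s_0})$ in $H^{s_0}$, and is bounded in the supremum norm. The Neumann series in the algebra $H^{s_0}$ gives
$$\|\sqrt n\log(f_\psi/f)-\psi\|_{H^{s_0}}\le C\bar\Lambda^{2s_0}\epsilon_n+o(1)=o(1).$$

Let $\mathbb G_n=\sqrt n\,(\mathbb P_n-f_0)$. Its Fourier coefficients have second moments at most one, so $\|\mathbb G_n\|_{H^{-s_0}}=O_P(1)$. Therefore
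$$\sqrt n\,\mathbb G_n\log(f_\psi/f)=\sqrt n\,\mathbb P_n\psi+o_P(1).$$

For the mean, use the expansion $\log(f_\psi/f)=q-pq-q^2/2+O(|q|(p^2+q^2))$ and the identity $\int f_0q=0$. They give
$$n\int f_0\log\frac{f_\psi}f=-\sqrt n\int\psi f-\frac12\int\psi^2f_0+O\big(\sqrt T\,\|e\|+\sqrt n\,\epsilon_n^2\big),$$
and the remainder tends to zero.

Let $Z=\sqrt n\,(f-\mathbb P_n)$. Adding the last two displays and using (13)–(15),
$$\int_{\mathcal A_2}e^{-Z(\psi)}\,d\Pi_n=\exp\Big(\tfrac12\operatorname{Var}_0\psi(X_1)+o_P(1)\Big).\tag{16}$$
The error is at most $o(1)(1+\|\mathbb G_n\|_{H^{-s_0}})+|\log\Pi_n(\mathcal A_1)|$, so it is uniform in $\psi$. Since $Z$ vanishes on constants, the restriction $\int\psi f_0=0$ can be dropped.

*Step 5: convergence in $H^{-s}$.* Fix $K_0\ge1$. By (16), the Laplace transform of $S_{K_0}Z$ under $\Pi_n(\cdot\mid\mathcal A_2)$ converges in probability, at every point, to that of $S_{K_0}\mathbb G$. Every subsequence has a further subsequence along which this convergence is almost sure on a countable dense set. So the posterior law of $S_{K_0}Z$ converges weakly, in probability, to that of $S_{K_0}\mathbb G$.

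Next, apply (16) to $\pm\cos(2\pi k\cdot x)$ and $\pm\sin(2\pi k\cdot x)$. With probability tending to one, $\int_{\mathcal A_2}|\hat Z(k)|^2d\Pi_n\le C$ for all $|k|\le K_1$. Hence
$$\int_{\mathcal A_2}\|S_{K_1}Z-S_{K_0}Z\|_{H^{-s}}^2\,d\Pi_n\le CK_0^{d-2s}.$$
The same bound holds for $\mathrm E\|\mathbb G_{>K_0}\|_{H^{-s}}^2$. Finally, on $\mathcal A_2$, (11) gives
$$\|Z_{>K_1}\|_{H^{-s}}\le2C_*K_1^{-s}\sqrt T+\|(\mathbb G_n)_{>K_1}\|_{H^{-s}}=o_P(1).$$
The bounded Lipschitz distance in the theorem is therefore at most $CK_0^{d/2-s}+o_P(1)$. Since $s>d/2$, letting $K_0\to\infty$ completes the proof. □

**Proof of Corollary 1.** By Theorem 2, with posterior probability tending to one,
$$\sqrt n\,(\Psi(f)-\Psi(f_0)-\mathbb P_n\psi)=Z(\psi)+O(\sqrt n\,\epsilon_n^2),$$
and $\sqrt n\,\epsilon_n^2\to0$. The map $Z\mapsto Z(\psi)$ is Lipschitz on $H^{-s}$, so Theorem 4 gives the normal limit.

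Each posterior quantile of $\Psi(f)$ thus equals $\Psi(f_0)+\mathbb P_n\psi+n^{-1/2}(z+o_P(1))$, where $z$ is the corresponding quantile of the limit. The coverage statement follows from the central limit theorem for $\mathbb P_n\psi$. □
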